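# Distributed Sparse Linear Discriminant Analysis without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits distributed sparse linear discriminant analysis (LDA) needs when nothing is assumed about the covariance matrix. Each of $m$ machines holds $n$ observations in dimension $d$, and the discriminant direction is $s$-sparse. For $m$ polynomial in $d$ and $n\gtrsim s\log^3 d$, we attain the centralized rate with $O(d)$ bits per machine, for every positive definite covariance matrix. The cost does not depend on the conditioning, scale or location of the data. The method also recovers the support under a best-subset identifiability condition. We then find the exact local sample size at which such guarantees become possible. If $n\ge s+1$, a bounded number of bits suffices for all covariance matrices. If $n\le s$, no bounded number suffices, whatever the number of machines and rounds. For $n\le s/2$, a large condition number $\kappa$ forces $\Omega(s\log\kappa)$ bits on some link.

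## 1 Introduction

High dimensional features are often strongly correlated, and the information that separates two classes may lie in small differences between them. LDA is designed to exploit such differences. For two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^d$, the Bayes classifier is

$$\psi(Z)=\mathbb 1\{\beta^{*\top}(Z-\mu)>0\},\qquad \beta^*=\Sigma^{-1}\mu_d,\tag{1.1}$$

where $\mu_d=\mu_1-\mu_2$ and $\mu=(\mu_1+\mu_2)/2$. Suppose that $\beta^*$ is $s$-sparse and the Mahalanobis distance between the classes is bounded. With $N$ pooled observations, best subset selection estimates $\beta^*$ with squared error $O(s\log(ed/s)/N)$ in the norm induced by $\Sigma$. This holds for every $\Sigma$.

The known distributed guarantees are narrower. Tian and Gu (2016) split the data over $m$ machines and average debiased local estimators, so that each machine sends $d$ real numbers. Their analysis assumes that the spectrum of $\Sigma$ is bounded above and below, that $\Sigma^{-1}$ has $s'$-sparse rows, and that $m\lesssim\sqrt{N/\log d}/\max(s,s')$.

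Once messages are measured in bits, some bound on the conditioning seems unavoidable. If two standardized features have correlation $1-1/\kappa$, rounding them to fewer than about $\frac12\log_2\kappa$ bits erases their difference. Whitening would solve this problem. However, a machine with $n\ll d$ observations cannot estimate $\Sigma$, and it would also have to tell the receiver which transformation it used.

In this paper we show that conditioning matters if and only if $n\le s$.

- Slightly above this threshold, a constant number of bits per feature attains the centralized rate for every $\Sigma$ (Theorem 4.2). One upload per machine suffices when $m\lesssim\sqrt{N/(s\log(ed/s))}$.
- The same method selects the correct model without eigenvalue or irrepresentable conditions (Theorem 4.5).
- A bit budget independent of $\Sigma$ exists for $n\ge s+1$, and does not exist for $n\le s$ (Theorems 4.7 and 4.8).

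The main idea is that each machine computes the matrix of largest determinant that is dominated by its sample covariance on sparse vectors. These matrices need not be close to $\Sigma$, and they are never transmitted. Optimality nevertheless makes them close enough to one another for one machine to decode what another has quantized.

**Notation.** We write $|v|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. The set of $2s$-sparse vectors is $\mathcal V$, and $\|e\|_*=\sup\{e^\top v:v\in\mathcal V,\ \|v\|_\Sigma\le1\}$. The space of vectors supported on $T$ is $\mathbb R^T$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\lesssim$ hides such a constant.

## 2 Related Work

Cai and Liu (2011) introduced direct estimation of a sparse $\beta^*$. Cai and Zhang (2019) obtained the minimax excess risk. Kolar and Liu (2015) studied feature selection, including exhaustive search.

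In the distributed setting, Lee et al. (2017), Battey et al. (2018) and Tian and Gu (2016) average debiased estimators. Wang et al. (2017) and Jordan et al. (2019) allow more machines by repeatedly solving a gradient-corrected local problem, and Chen and Sun (2022) do so for LDA. Our outer iteration is a best-subset version of theirs. All these works assume eigenvalue conditions and transmit real numbers.

The closest work on quantization is that of Davies et al. (2021). They round to a lattice and let the receiver decode using its own nearby vector. This removes dependence on the location of the data, but the parties must share a norm. Alimisis et al. (2021) transmit a quantized preconditioner, at a cost quadratic in $d$ that grows with $\log\kappa$. In our setting the relevant norm is unknown and cannot be learned locally.

We use several ideas from other areas. Compression without a common prior was studied by Juba et al. (2011), using shared randomness. Extremal ellipsoids go back to John (1948), and Nikolov et al. (2013) used them to shape privacy noise. Our rounding is a randomized form of Babai's (1986) nearest plane method. Our lower bound uses the smoothing effect of a Radon transform, which Klartag and Regev (2011) exploited for a different communication problem.

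## 3 Distributed Sparse Linear Discriminant Analysis with Arbitrary Covariance

Each of $m\ge2$ machines holds $\lfloor n/2\rfloor$ observations from the first class and $\lceil n/2\rceil$ from the second, where $n\ge2$. All $N=mn$ observations are independent. Machine 1 is the master, and the others are workers.

In a **$B$-bit protocol**, each worker exchanges at most $B$ bits with the master, counting both directions and all rounds. A worker sees its data, its randomness and the history of its own link. That history determines who speaks next on the link and when the link closes. Local computation on real numbers is unrestricted, and the master outputs the estimate.

**Local matrices.** For a matrix $A$ that is positive definite on $k$-sparse vectors, define

$$J_k(A)=\operatorname{argmax}\{\log\det Q:\ Q\succeq0,\ v^\top Qv\le v^\top Av\text{ for all }k\text{-sparse }v\}.\tag{3.1}$$

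**The code.** A sender holds $x\in\mathbb R^p$ and $Q\succ0$. A receiver holds side information $x'\in\mathbb R^p$ and $Q'\succ0$. They share only a number $b\ge p$ and a prime $P$, which is specified in Appendix B.2. Let $Q=LL^\top$ and $Q'=L'L'^\top$ be the Cholesky factorizations.

The sender puts $k_j=\lfloor\log_2L_{jj}\rfloor$. For $j=1,\dots,p$, it randomly rounds

$$y_j=x_j+\sum_{i<j}L_{ji}\eta_i$$

to an adjacent multiple $\widetilde x_j=2^{k_j}z_j$ of $2^{k_j}$, without bias, and sets $\eta_j=(\widetilde x_j-y_j)/L_{jj}$. It then regards $(k,z)\in\mathbb Z^{2p}$ as the coefficients of a polynomial modulo $P$. The message is a uniformly random point of $\mathbb F_P$ and the value of the polynomial there.

The receiver lists all $(k,z)$ satisfying

$$\sum_j(r_j^2+r_j^{-2})\le5b,\qquad \big\|(2^{k_j}z_j)_j-x'\big\|_{Q'^{-1}}^2\le b,\qquad\text{where }r_j=2^{-k_j}L'_{jj}.\tag{3.2}$$

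If exactly one entry matches the message, it returns the corresponding vector. Otherwise it returns $x'$.

**The estimator.** Let $D\ge1$ be a known bound on $\|\beta^*\|_\Sigma$ and let $\delta\in(0,1)$. With sufficiently large absolute constants $C_0$ and $C_1$, put

$$\tau=\log\frac{em}\delta,\quad h=s\log\frac{ed}s+\tau,\quad \sigma=\frac D{\sqrt n},\quad \rho=C_0\sqrt{\frac hn},\quad q=\lfloor(28\rho)^{-2}\rfloor.$$

Machine $l$ forms three disjoint subsamples, each with $n_0=\lfloor n/6\rfloor$ observations per class. From subsample $i$ it computes the difference of class means $u_i^l$, their midpoint $c_i^l$, and the unbiased pooled covariance $S_i^l$. The latter has $\nu=2n_0-2$ degrees of freedom. Set $J^l=J_{2s}(S_1^l)$ and $\bar J=J^1+S_3^1$.

The code is used in two ways.

- *Sparse transmission from $l$ to $l'$.* The sender names a set $T$ of size $s$ containing the support. It applies the code on $T$ with $b=C_1h$ and $Q=\sigma^2(S^l_{1,TT})^{-1}$. The receiver uses $Q'=\sigma^2(S^{l'}_{1,TT})^{-1}$ and $x'=(S^{l'}_{1,TT})^{-1}u^{l'}_{1,T}$.
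- *Dense transmission from $l$ to the master.* Here $b=C_1(d+\tau+\tau\rho d)$, $Q=\sigma^2J^l$ and $Q'=\sigma^2\bar J$.

Let $R$ be the least positive integer with $m-1\le4q^R$. Divide the workers into groups $G_1,\dots,G_R$ of sizes $m_r$, where $m_r=q^r$ for $r<R$ and $G_R$ contains the remainder. Put $H_r=S_1^1$ for $r<R$ and $H_R=\frac{\nu}{\nu-s+1}S_3^1$. Finally, let

$$\operatorname{BS}(H,y)\in\operatorname*{argmin}_{\|\beta\|_0\le s}\ \tfrac12\beta^\top H\beta-y^\top\beta.$$

**Algorithm 1.** For $r=1,\dots,R$:

1. If $r=1$, each worker $l\in G_1$ transmits $\operatorname{BS}(S_1^l,u_1^l)$ to the master. If $r>1$, the master transmits $\widehat\beta_{r-1}$ to each $l\in G_r$, with independent roundings. In either case, call the rounded vector $\beta^l$.
2. **Workers.** Each $l\in G_r$ transmits $u_2^l-S_2^l\beta^l$. The master decodes it with side information $u_2^1-S_2^1\beta^l$. If $r=R$, the worker also transmits $Dc_2^l$, which is decoded with side information $Dc_2^1$.
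3. **Master.** Let $\bar\beta$ be the average of the $\beta^l$, and $\bar g$ the average of the decoded residuals. Set $\widehat\beta_r=\operatorname{BS}(H_r,H_r\bar\beta+\bar g)$.

The output is $\widehat\beta=\widehat\beta_R$, together with the average $\widehat\mu$ of the decoded midpoints after division by $D$. Substituting them into (1.1) gives a classifier $\widehat\psi$.

Each worker uploads once, and no shared randomness is used. The algorithm is not polynomial time: our subject is communication.

## 4 Main Theory

We make one assumption on the Gaussian model.

**Assumption 4.1.** *$\Sigma\succ0$, $\|\beta^*\|_0\le s$, and $\Delta:=\|\beta^*\|_\Sigma\in(0,D]$.*

**Theorem 4.2.** *If $n\ge Ch$, Algorithm 1 has $R\le\lceil\log m/\log q\rceil$ rounds, where $q\ge2$ and $q\asymp n/h$. It is a $B$-bit protocol with*

$$B\le C\Big(d\log\big(2+\tau\sqrt{h/n}\big)+\tau\Big).$$

*Under Assumption 4.1, with probability at least $1-\delta$,*

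$$\|\widehat\beta-\beta^*\|_\Sigma^2\le\frac{CD^2h}N,\qquad \operatorname{err}(\widehat\psi)-\operatorname{err}(\psi)\le\frac{CD^2h}{\Delta N},$$

*where $\operatorname{err}$ is the misclassification probability.*

If $m$ and $1/\delta$ are bounded by a fixed power of $d$, then $\tau=O(\log d)$ and $h=O(s\log(ed/s))$. This gives the following.

**Corollary 4.3.** *In that regime, if $n\gtrsim s\log(ed/s)$, the squared error $O(D^2s\log(ed/s)/N)$ is attained with $O(d\log\log d)$ bits per worker. If $n\gtrsim s\log^3d$, then $O(d)$ bits suffice. If $m\lesssim\sqrt{N/(s\log(ed/s))}$, the protocol consists of one simultaneous upload.*

**Remark 4.4.** For $D$ and $\Delta$ of constant order, this is the centralized rate, which cannot be improved even for well-conditioned $\Sigma$ (Cai and Zhang, 2019). The bit count is also nearly optimal. Already for sparse Gaussian means with identity covariance, this rate requires $\Omega(d/\log(ed/s))$ bits per machine when $m\gtrsim\log(ed/s)$ (Braverman et al., 2016).

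We turn to model selection. For an index set $T$, let $\Delta_T^2=\mu_{d,T}^\top\Sigma_{TT}^{-1}\mu_{d,T}$ be the squared separation achieved by the features in $T$.

**Theorem 4.5.** *Under the conditions of Theorem 4.2, suppose that $S=\operatorname{supp}(\beta^*)$ has size $s<d$. Suppose that every $T\ne S$ of size $s$ satisfies*

$$\Delta^2-\Delta_T^2\ge CD^2\,\frac{j\log(ed/j)+\log(1/\delta)}N,\qquad j=|T\setminus S|.\tag{4.1}$$

*Then $\operatorname{supp}(\widehat\beta)=S$ with probability at least $1-2\delta$.*

**Remark 4.6.** Conditions of this kind govern centralized exhaustive search (Wainwright, 2009; Kolar and Liu, 2015). If $\lambda_{\min}(\Sigma)\ge1/K$ and $\delta=1/d$, then (4.1) follows from $\min_{j\in S}|\beta_j^*|\gtrsim D\sqrt{K\log d/N}$. The corresponding condition of Tian and Gu (2016) contains the factor $\|\Sigma^{-1}\|_1\|\beta^*\|_1$.

The next two theorems locate the threshold in $n$.

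**Theorem 4.7.** *If $n\ge s+1$ and $N\ge Ch$, there is a one-round protocol with $B\le Cnd(h+\log(nD))$ such that, under Assumption 4.1, $\|\widehat\beta-\beta^*\|_\Sigma^2\le CD^2h/N$ with probability at least $1-\delta$.*

**Theorem 4.8.** *Let $2\le n\le s\le d$, and suppose that*

$$B+Cs\log(sm)\le\begin{cases}\frac{s-n}4\log_2\kappa,&n<s,\\[2pt] \frac12\log_2\log\kappa,&n=s.\end{cases}\tag{4.2}$$

*For every $B$-bit protocol, even with shared randomness and unlimited rounds, there is a model with $\|\beta^*\|_0\le s$, $\Delta=1$ and condition number at most $\kappa$ for which*

$$\mathbb P\big(\|\widehat\beta-\beta^*\|_\Sigma^2\ge1/512\big)\ge1/8.$$

**Corollary 4.9.** *Fix $n\ge2$, $s$, $d$ and $D$. Every accuracy and confidence level can be reached uniformly under Assumption 4.1, using finitely many machines and bits, if and only if $n\ge s+1$.*

Indeed, one lets $m\to\infty$ in Theorem 4.7 and $\kappa\to\infty$ in Theorem 4.8. The threshold has a geometric explanation. In the hard models, the data lie near a hyperplane in $\mathbb R^s$. Fewer than $s$ points do not locate this hyperplane. Exactly $s$ points locate it, but do not reveal how tightly the data concentrate around it.

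## 5 Conclusions and Future Work

The communication cost of sparse LDA can be made independent of the covariance matrix exactly when each machine has more observations than the sparsity. With a polylogarithmic factor more data, a constant number of bits per feature suffices. We have not determined the exact cost between these two sample sizes, or its dependence on $d$ when $n\le s\ll d$.

## A Proof of the Main Theory

We first state four lemmas, which are proved in Appendix B. The standard facts (F1)–(F5) are collected in Appendix C.

**Lemma A.1.** *The matrix $J=J_k(A)$ is well defined and positive definite. Every $Q$ feasible in (3.1) satisfies $\operatorname{tr}(J^{-1}Q)\le d$.*

**Lemma A.2.** *The rounded vector satisfies*

$$\|\widetilde x-x\|_{Q^{-1}}^2\le p,\qquad \mathbb E\,e^{v^\top(\widetilde x-x)}\le e^{v^\top Qv/8}\quad\text{for all }v.$$

*For any $\delta_0\in(0,1)$, the prime can be chosen so that the message has at most $C(p\log(2b/p)+\log(1/\delta_0))$ bits and the following holds. Whenever*

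$$\max\big\{\operatorname{tr}(Q^{-1}Q'),\ \operatorname{tr}(Q'^{-1}Q),\ \|\widetilde x-x'\|^2_{Q'^{-1}}\big\}\le b,\tag{A.1}$$

*the receiver returns $\widetilde x$ with probability at least $1-\delta_0$ over the evaluation point.*

**Lemma A.3.** *Under the conditions of Theorem 4.2, there is an event $\mathcal E$ of probability at least $1-\delta/4$, determined by subsamples 1 and 3, on which the following hold for all $l$.*

*(a) For $A\in\{S_1^l,H_R\}$ and $v,v'\in\mathcal V$, $\ |v^\top(A-\Sigma)v'|\le\rho\|v\|_\Sigma\|v'\|_\Sigma$. Also $\|u_1^l-S_1^l\beta^*\|_*\le\rho D$.*

*(b) The matrices $\bar J^{-1}\Sigma$, $\bar J^{-1}J^l$ and $(J^l)^{-1}\bar J$ have trace at most $Cd$. Moreover,*

$$\lambda_{\max}(\bar J^{-1}\Sigma)\le C(1+d/\tau),\qquad\lambda_{\max}(\bar J^{-1}J^l)\le2+6\rho d.$$

**Lemma A.4.** *For any $\widehat\beta$ and $\widehat\mu$, the excess risk of $\widehat\psi$ is at most $2\big(\|\widehat\beta-\beta^*\|_\Sigma^2+(\widehat\beta^\top(\widehat\mu-\mu))^2\big)/\Delta$.*

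We also use a basic inequality. The vector $v=\operatorname{BS}(H,y)-\beta^*$ lies in $\mathcal V$ and satisfies $\frac12v^\top Hv\le(y-H\beta^*)^\top v$. Hence, if $H\ge\Sigma/2$ on $\mathcal V$,

$$\|\operatorname{BS}(H,y)-\beta^*\|_\Sigma\le4\|y-H\beta^*\|_*.\tag{A.2}$$

### A.1 Proof of Theorem 4.2

We may assume $\rho\le1/40$, so that $q\ge2$. With $m_0=1$, the group sizes satisfy $m_{r-1}\le m_r\le4qm_{r-1}$ and $m_R\ge(m-1)/2$.

Consider the *ideal run*, in which every receiver is given the sender's rounded vector. The actual run agrees with it until the first decoding error. We work on $\mathcal E$ and exclude $O(m)$ further events. The constants can be chosen so that their total probability is at most $\delta/4$.

**Accuracy.** We prove by induction that

$$\|\widehat\beta_r-\beta^*\|_\Sigma\le6\rho D/\sqrt{m_r}.\tag{A.3}$$

By Lemma A.2, a sparse transmission changes a vector by at most $\sigma\sqrt{2s}\le\rho D$ in $\Sigma$-norm. The local estimates have error at most $4\rho D$ by (A.2). Thus, in round $r$, we have $\|\beta^l-\beta^*\|_\Sigma\le7\rho D$ and $\|\beta^l\|_\Sigma\le2D$.

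Put $w=\bar\beta-\beta^*$. We claim that

$$\|w\|_\Sigma\le\frac{7\rho D}{\sqrt{m_{r-1}}},\qquad\|(H_r-\Sigma)w\|_*\le\frac{7\rho^2D}{\sqrt{m_{r-1}}}.\tag{A.4}$$

For $r=1$, apply Lemma A.3(a) to each $\beta^l-\beta^*$ and average. For $r>1$, we have $w\in\mathcal V$, and the roundings of $\widehat\beta_{r-1}$ are conditionally independent. By Lemma A.2 and (F1), their average error has $\Sigma$-norm at most $C\sigma\sqrt{(s+\tau)/m_r}\le\rho D/\sqrt{m_r}$. The induction hypothesis and Lemma A.3(a) now give (A.4).

Next let $\bar e=\bar g+\Sigma w$. Condition on subsamples 1 and 3, on the earlier rounds and on the $\beta^l$. Then $\bar e$ is the average over $G_r$ of three centered terms: $u_2^l-\mu_d$, $(\Sigma-S_2^l)\beta^l$, and the rounding error. The first is Gaussian, and (F3) applies to the second. Lemma A.2 applies to the third, with $v^\top J^lv\le2\|v\|^2_\Sigma$ on $\mathcal V$. For fixed $v\in\mathcal V$ and $1\le t\le n$, we obtain

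$$\mathbb P\Big(|v^\top\bar e|>CD\|v\|_\Sigma\sqrt{t/(nm_r)}\Big)\le6e^{-t}.\tag{A.5}$$

By (F5), $\|\bar e\|_*\le\rho D/\sqrt{m_r}$ if $C_0$ is large. Since $H_r\bar\beta+\bar g-H_r\beta^*=(H_r-\Sigma)w+\bar e$, inequality (A.2) gives

$$\|\widehat\beta_r-\beta^*\|_\Sigma\le\frac{\rho D}{\sqrt{m_r}}\big(4+56\rho\sqrt q\big)\le\frac{6\rho D}{\sqrt{m_r}}.$$

This proves (A.3), and $r=R$ gives the estimation bound. The argument for (A.5) also gives $\|\widehat\mu-\mu\|_*\lesssim\sqrt{h/N}$. The classification bound follows from Lemma A.4.

**Decoding.** We verify (A.1) in the ideal run. For a sparse transmission, both traces are at most $2s$. Let $A$ and $u$ be the receiver's statistics from subsample 1. Then

$$\|x'-\beta^l\|_A=\sup_{v\in\mathbb R^T}\frac{v^\top(u-A\beta^l)}{\|v\|_A}\le\sqrt2\,\|u-A\beta^*\|_*+\|\beta^l-\beta^*\|_A\lesssim\rho D.$$

As $\rho^2D^2/\sigma^2=C_0^2h$, condition (A.1) holds for large $C_1$.

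For a dense transmission, Lemma A.3(b) bounds the traces. Together with (F1), it also gives

$$\|\widetilde x-x\|^2_{\bar J^{-1}}\lesssim\sigma^2(d+\tau+\tau\rho d).$$

Both $x$ and $x'$ have the form $u_2-S_2\beta^l$, where $(u_2,S_2)$ is independent of $(\beta^l,\bar J)$. Write $\nu S_2=X^\top X$ with independent $N(0,\Sigma)$ rows, and condition on $X\beta^l$. This gives

$$u_2-S_2\beta^l-(\mu_d-\Sigma\beta^l)=(1-\chi)\Sigma\beta^l+\xi.$$

Here $\nu\chi\sim\chi^2_\nu$, and $\xi$ is conditionally centered Gaussian with covariance at most $C(1+\chi)\sigma^2\Sigma$. By (F3), $(1-\chi)^2\lesssim\tau/n$. By Lemma A.3(b) and (F1), each term on the right has squared $\bar J^{-1}$-norm at most $C\sigma^2(d+\tau)$. This proves (A.1). The midpoints are treated in the same way, with only the Gaussian term.

Take $\delta_0=\delta/(6m)$. The evaluation points are independent of the ideal run, so decoding adds at most $\delta/2$ to the failure probability.

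**Cost.** Each link carries one sparse transmission, which costs $O(h)=O(d+\tau)$ bits. It carries at most two dense transmissions, each costing $O(d\log(2+\tau\rho)+\tau)$ bits. $\square$

### A.2 Proof of Theorem 4.5

Consider the last round of the ideal run, and write $H=H_R$. By (A.4), $\|w\|_\Sigma\lesssim D/\sqrt m$. Note that $w$ is independent of $H$.

Fix $T$, and put $U=S\cup T$ and $j=|T\setminus S|$. The master's objective is minimized over $\mathbb R^U$ at $\beta^*+\zeta$, where

$$\zeta=H_{UU}^{-1}\big((H-\Sigma)w+\bar e\big)_U.$$

Restricting to $T'\subset U$ increases the minimum by $\frac12\operatorname{dist}_H(\beta^*+\zeta,\mathbb R^{T'})^2$. We have $\Sigma/2\le H\le2\Sigma$ on $\mathcal V$, and $\operatorname{dist}_\Sigma(\beta^*,\mathbb R^T)^2=\Delta^2-\Delta_T^2$. Therefore $S$ is strictly better than $T$ if

$$(\Delta^2-\Delta_T^2)^{1/2}>\operatorname{dist}_\Sigma(\zeta,\mathbb R^T)+2\operatorname{dist}_\Sigma(\zeta,\mathbb R^S).\tag{A.6}$$

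Each distance on the right is the length of a projection of $\zeta$ onto a fixed $j$-dimensional subspace.

Choose coordinates on $U$ in which $\Sigma_{UU}=I$. Fix a unit vector $a$ and a number $t$ with $j\le t\le cn$. We claim that, on the event of Theorem 4.2 and outside probability $Ce^{-t}$,

$$|a^\top\zeta|\lesssim D\sqrt{t/N}.$$

The contribution of $\bar e$ is bounded by (A.5) with $v=H_{UU}^{-1}a$. For the rest, write $H=X^\top X/\nu'$ with $\nu'=\nu-s+1$. Decompose $w=w'+w''$, where $w'$ is the $\Sigma$-orthogonal projection of $w$ onto $\mathbb R^U$. Then

$$H_{UU}^{-1}\big((H-\Sigma)w\big)_U=(I-H_{UU}^{-1})w'+(X_U^\top X_U)^{-1}X_U^\top Xw''.$$

By (F4), $x^\top H_{UU}^{-1}x$ has the law of $\nu'/\chi^2_{\nu'-j}$ for every fixed unit vector $x$. It therefore equals $1+O(\sqrt{t/n})$ outside probability $Ce^{-t}$. By polarization, the first term contributes $O(\|w\|_\Sigma\sqrt{t/n})$.

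Since $Xw''$ is independent of $X_U$, the second contribution is conditionally Gaussian, with variance $\|w''\|_\Sigma^2\,a^\top(X_U^\top X_U)^{-1}a\lesssim\|w\|_\Sigma^2/n$. This proves the claim.

There are at most $(ed/j)^{2j}$ choices of $T$, and each $j$-dimensional unit sphere has a $1/2$-net of size $5^j$. Take $t=Cj\log(ed/j)+\log(1/\delta)=O(h)$ and apply a union bound. Then (4.1) implies (A.6) for all $T\ne S$. Thus $S$ is the only set of size $s$ containing $\operatorname{supp}(\widehat\beta)$, and the two sets coincide. $\square$

### A.3 Proof of Theorem 4.7

Let $A^l$ be the scatter matrix of all $n$ observations on machine $l$ about their overall mean. Then $A^l=W^\top W$, where $W$ has $n-1\ge s$ independent Gaussian rows with covariance $\Sigma$.

Restrict $W$ to $s$ columns and whiten. The expected squared Frobenius norm of the result is at most $n(s+D^2)$. In its first $s$ rows, each row is within distance $y$ of the span of the others with probability at most $y$. Hence its least singular value is below $x$ with probability at most $s^{3/2}x$.

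Take $\Lambda=\exp(C(h+\log(nD)))\ge\max(N,d)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$:

- $\Lambda^{-1}\Sigma\le A^l\le\Lambda\Sigma$ on $s$-sparse vectors, for every $l$;
- $\|Z-\mu\|^2_{\Sigma^{-1}}\le\Lambda$ for every observation $Z$.

Put $K^l=J_s(A^l)$. Lemma A.1 gives $\operatorname{tr}((K^l)^{-1}K^{l'})\le\Lambda^2d$ and $\operatorname{tr}((K^1)^{-1}\Sigma)\le\Lambda d$.

Each worker encodes every observation with $Q=\Lambda^{-8}K^l$. The master uses $Q'=\Lambda^{-8}K^1$ and takes its own first observation as $x'$. A trace bounds the largest eigenvalue, so (A.1) holds with $b=\Lambda^C$. With $\delta_0=\delta/(4N)$, Lemma A.2 gives the stated cost.

For $s$-sparse $v$, every rounding error $e$ satisfies

$$|e^\top v|\le\Lambda^{-4}\sqrt d\,\|v\|_{K^l}\le\Lambda^{-3}\|v\|_\Sigma.$$

The master applies $\operatorname{BS}$ to the pooled covariance and mean difference of the decoded data. Let $H$ and $y$ be the same statistics computed from the exact data. At any $s$-sparse $v$, the two objectives differ by at most $(1+\|v\|_\Sigma^2)/N$.

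As in Lemma A.3(a), outside probability $\delta/4$ we have $H\ge\Sigma/2$ on $\mathcal V$ and $\|y-H\beta^*\|_*\lesssim D\sqrt{h/N}$. With $x=\|\widehat\beta-\beta^*\|_\Sigma$, the basic inequality becomes

$$x^2/4\le CDx\sqrt{h/N}+(5D^2+2x^2)/N.$$

This gives $x^2\lesssim D^2h/N$. $\square$

### A.4 Proof of Theorem 4.8

Condition (4.2) implies $\kappa\ge(sm)^{C'}$, where $C'$ is as large as we wish.

**The prior.** Draw the following independently:

- $a=(a_0,a')$, uniform on the unit ball of $\mathbb R\times\mathbb R^{s-1}$;
- $\theta$, uniform on $\{\pm1/(4\sqrt s)\}^{s-1}$;
- a scale $\varepsilon$. If $n<s$, set $\varepsilon=9/\sqrt\kappa$. If $n=s$, let $\log(1/\varepsilon)$ be uniform on $[\ell,2\ell]$, where $\ell=\frac14\log(\kappa/81)$.

An observation with label $y\in\{\pm1\}$ has first $s-1$ coordinates $w\sim N(0,I)$ and $s$-th coordinate

$$a_0+a'^\top w+\varepsilon r,\qquad r=\theta^\top w+y/2+z,\quad z\sim N(0,1).$$

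The other coordinates are independent standard Gaussians.

The linear map from $(w,z)$ to the first $s$ coordinates has norm at most $3$, and its inverse has norm at most $3/\varepsilon$. So the condition number is at most $\kappa$. The log likelihood ratio of the two classes is $r-\theta^\top w$. Hence $\beta^*$ is $s$-sparse and $\Delta=1$.

With $\bar\theta=(0,\theta)$, the parameters $(a,\varepsilon,\theta)$ and $(a+\varepsilon\bar\theta,\varepsilon,0)$ give the same distribution. The next lemma shows that a short conversation cannot detect this shift.

**Lemma A.5.** *Fix $\theta$ and at most $2^{B+1}$ measurable sets $A_\pi$ of local data sets. Let $F_\pi(a,\varepsilon)$ be the probability of $A_\pi$ under $(a,\varepsilon,0)$. Let $\mathcal T$ be a random set of indices, possibly dependent on $(a,\varepsilon)$, such that $\{A_\pi\}_{\pi\in\mathcal T}$ partitions the space of local data sets. Under (4.2),*

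$$\mathbb E\sum_{\pi\in\mathcal T}\big|F_\pi(a+\varepsilon\bar\theta,\varepsilon)-F_\pi(a,\varepsilon)\big|\le\frac1{4m}.$$

**Removing the workers.** Since we bound a Bayes risk, we may fix the protocol's randomness. Fix $\theta$, and replace it by $0$ in the data of one worker at a time.

For a transcript $\pi$ of that worker's link, let $A_\pi$ consist of the data sets on which the worker produces its bits of $\pi$ when given the master's bits. Condition on $(a,\varepsilon)$ and all other data. The rest of the network is then a deterministic partner. The sets $A_\pi$ with $\pi$ consistent with this partner form a partition, and the output is a function of $\pi$.

By Lemma A.5, each replacement changes the law of $(a,\varepsilon,\widehat\beta)$ by at most $1/(8m)$ in total variation. All replacements together change it by at most $1/8$.

**The master alone.** After the replacements, the only information about $\theta$ is in the master's $n$ pairs $(w,r)$. Flipping one sign of $\theta$ gives Kullback–Leibler divergence $n/(8s)\le1/8$. By Pinsker's inequality, any procedure gets each sign wrong with probability at least $3/8$, even if it knows $(a,\varepsilon)$.

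In the original experiment, any function of $(a,\varepsilon,\widehat\beta)$ therefore gets an expected fraction at least $1/4$ of the signs wrong. With probability at least $1/8$, this fraction is at least $1/8$.

Let $v$ and $v_0$ be the coefficients of $w$ and $r$ in the linear form $\widehat\beta^\top Z$. They are functions of $(a,\varepsilon,\widehat\beta)$, and

$$\|\widehat\beta-\beta^*\|_\Sigma^2\ge|v+v_0\theta|^2+(v_0-1)^2\ge\tfrac12|v+\theta|^2.$$

Estimate the signs of $\theta$ by those of $-v$. On the event above, the right side is at least $(s-1)/(256s)\ge1/512$. Some model in the support of the prior therefore has the stated property. $\square$

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

The feasible set is convex and closed. It is bounded because the diagonal entries are bounded, and it contains a small positive multiple of $I$. Strict concavity of $\log\det$ gives a unique maximizer $J\succ0$. The derivative at $J$ in the direction of a feasible $Q$ is $\operatorname{tr}(J^{-1}Q)-d$, which cannot be positive. $\square$

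### B.2 Proof of Lemma A.2

We have $\widetilde x-x=L\eta$. Given the past, $\eta_j$ has mean zero and lies in an interval of length at most one. This gives the norm bound, and Hoeffding's lemma gives the moment bound.

Since $L^{-1}L'$ is triangular,

$$\operatorname{tr}(Q^{-1}Q')=\|L^{-1}L'\|_F^2\ge\sum_j(L'_{jj}/L_{jj})^2,$$

and the same holds with $Q$ and $Q'$ exchanged. Thus (A.1) places the sender's pair $(k,z)$ in the list (3.2).

To bound the size of the list, put $\lambda=p/b\le1$. The $j$-th coordinate of $L'^{-1}((2^{k_i}z_i)_i-x')$ is $(z_j-\gamma_j)/r_j$, where $\gamma_j$ depends only on $k$ and $z_1,\dots,z_{j-1}$. Also,

$$\sum_{z\in\mathbb Z}e^{-\lambda(z-\gamma)^2/r^2}\le1+r\sqrt{\pi/\lambda}.$$

For a listed pair, the two left sides in (3.2) sum to at most $6b$. Weight each pair by $e^{-\lambda\cdot\text{(this sum)}}$, and sum over $z_p,\dots,z_1$ in that order. The list has size at most

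$$e^{6p}\prod_{j=1}^p\sum_{k_j\in\mathbb Z}\big(1+r_j\sqrt{\pi/\lambda}\big)e^{-\lambda(r_j^2+r_j^{-2})}\le(C/\lambda)^p=:M,$$

because each $r_j$ ranges over a geometric progression with ratio 2.

Distinct entries of the list remain distinct modulo any prime $P>5b$. If their vectors $k$ differ, each coordinate differs by at most $\log_2(5b)$. Otherwise, the first coordinate in which their vectors $z$ differ has the same $\gamma_j$ for both. That coordinate then differs by at most $2\sqrt b\,r_j\le5b$.

Let $P$ be the least prime exceeding $\max(5b,2pM/\delta_0)$. Two distinct polynomials of degree below $2p$ agree at fewer than $2p$ points. So some wrong entry matches the message with probability at most $\delta_0$. The message has $2\lceil\log_2P\rceil$ bits, and Bertrand's postulate gives the stated length. $\square$

### B.3 Proof of Lemma A.3

For (a), whiten each set of $\min(4s,d)$ coordinates, apply (F2), and take a union bound. The factor $\nu/(\nu-s+1)$ changes the bound by $O(s/n)$. The second assertion follows from the Gaussian tail bound, (F3) and (F5).

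For (b), part (a) shows that $\Sigma/2$ and $J^{l'}/(1+3\rho)$ are feasible in the problem defining $J^l$. Lemma A.1 gives

$$\operatorname{tr}((J^l)^{-1}\Sigma)\le2d,\qquad\operatorname{tr}((J^l)^{-1}J^{l'})\le(1+3\rho)d.$$

The eigenvalues $\lambda_i$ of $(J^1)^{-1}J^l$ therefore satisfy $\sum_i(\lambda_i+\lambda_i^{-1}-2)\le6\rho d$. All summands are nonnegative, so $\lambda_i\le2+6\rho d$.

Since $S_3^1$ is independent of $J^l$, applying (F1) to its $\nu$ stacked Gaussian rows gives $\operatorname{tr}((J^l)^{-1}S_3^1)\le Cd$. As $\bar J\succeq J^1$, only the bound on $\lambda_{\max}(\bar J^{-1}\Sigma)$ remains.

Condition on $J^1$, and choose coordinates in which it is the identity. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ contains the top $\min(d,\lceil\tau\rceil)$ eigenvalues. Then $\lambda_{\max}(\Sigma'')\le2d/\tau$. Decompose the Gaussian matrix in $\nu S_3^1=X^\top X$ correspondingly as $X=X'+X''$. By (F2), outside probability $e^{-C\tau}$,

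$$|X'v|\ge\tfrac12\sqrt\nu\,\|v\|_{\Sigma'}\ \text{ for all }v,\qquad\|X''\|_{\rm op}\lesssim\sqrt{\nu d/\tau}.$$

Hence $\|v\|_{\Sigma'}\le2\|v\|_{S_3^1}+C\sqrt{d/\tau}\,|v|$. It follows that $\Sigma\preceq C(S_3^1+(d/\tau)J^1)\preceq C(1+d/\tau)\bar J$. $\square$

### B.4 Proof of Lemma A.4

Let $f=\beta^{*\top}(Z-\mu)$, $v=\widehat\beta-\beta^*$ and $e_0=\widehat\beta^\top(\mu-\widehat\mu)$. The excess risk equals $\mathbb E[\tanh(|f|/2)\mathbb 1\{\widehat\psi\ne\psi\}]$. It is at most the total variation distance between the classes, which is at most $\Delta/2$. This settles the case $\|v\|_\Sigma>\Delta/2$.

Otherwise write $v=\alpha\beta^*+v'$, where $v'^\top\Sigma\beta^*=0$ and $|\alpha|\le1/2$. The estimated score is $(1+\alpha)f+\xi$. In each class, $\xi\sim N(e_0,\|v'\|_\Sigma^2)$ is independent of $f$. Disagreement requires $|f|\le2|\xi|$, and the density of $f$ is at most $1/(\sqrt{2\pi}\Delta)$. Integrating bounds the excess risk by $\mathbb E\xi^2/\Delta$. $\square$

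### B.5 Proof of Lemma A.5

Let $W\in\mathbb R^{n\times(s-1)}$ contain the worker's vectors $w$, and put $V=[\mathbf 1,W]$. For fixed $\varepsilon$, each $F_\pi$ has the form

$$F(a)=\mathbb E_Wf_W(Va),\qquad0\le f_W\le1.$$

**The case $n<s$.** We compare $F$ with a smoothed version of it. Let

$$K(x)=\sum_{j<s}\tfrac{2j+1}2P_j(0)P_j(x)\,\mathbb 1\{|x|\le1\},$$

where the $P_j$ are the Legendre polynomials. Then $\int K=1$, the moments of orders $1,\dots,s-1$ vanish, and $|K|\le s^2/2$. By Markov's polynomial inequality, $K$ has total variation at most $s^4$. Taylor's formula for $|x|\le1$, and the trivial bound for $|x|>1$, give

$$|1-\widehat K(x)|^2\le4s^4|x|^{s-n}.$$

Put $\omega=8ms^4\varepsilon\le1$ and $\mathcal KF(a)=\int F(a+x\omega\bar\theta)K(x)\,dx$. Since $\sum_{\pi\in\mathcal T}F_\pi\equiv1$,

$$\sum_{\pi\in\mathcal T}|\mathcal KF_\pi(a+\varepsilon\bar\theta)-\mathcal KF_\pi(a)|\le\|K(\cdot-\varepsilon/\omega)-K\|_1\le\frac1{8m}.\tag{B.1}$$

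We next show that, at both $a$ and $a+\varepsilon\bar\theta$,

$$\mathbb E|F-\mathcal KF|\le s^{Cs}\omega^{(s-n)/2}.\tag{B.2}$$

The left side equals $\int(F-\mathcal KF)g$ for some $g$ supported in the ball of radius 2, with $\|g\|_2\le s^{Cs}$. It thus equals $\int Fg_1$, where $g_1=g-\mathcal K^*g$ is supported in the ball of radius 3. Writing $\xi=(\xi_0,\xi')$, we have

$$|\widehat g_1(\xi)|^2\le4s^4(\omega|\xi'|)^{s-n}|\widehat g(\xi)|^2.\tag{B.3}$$

Let $G_W$ be the density of the image of the signed measure $g_1(a)\,da$ under $V$. It is supported in a ball of radius $3\|V\|_{\rm op}$, and $\widehat G_W(\lambda)=\widehat g_1(V^\top\lambda)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\Big|\int Fg_1\Big|^2\le(\mathbb E\|G_W\|_1)^2\le s^{Cs}\,\mathbb E\int_{\mathbb R^n}|\widehat g_1(V^\top\lambda)|^2d\lambda.$$

Write $\lambda=\xi_0\mathbf 1/n+\lambda_\perp$ with $\lambda_\perp\perp\mathbf 1$. Then $V^\top\lambda=(\xi_0,W^\top\lambda)$, and $W^\top\lambda\sim N(0,|\lambda|^2I_{s-1})$. Its density at $\xi'$ is at most $s^s\max(|\lambda_\perp|,|\xi'|)^{-(s-1)}$. Since $n<s$,

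$$\int_{\mathbb R^{n-1}}\max(|\lambda_\perp|,|\xi'|)^{-(s-1)}d\lambda_\perp\le Cs\,|\xi'|^{-(s-n)}.$$

Therefore $|\int Fg_1|^2\le s^{Cs}\int|\widehat g_1(\xi)|^2|\xi'|^{-(s-n)}d\xi$, and (B.3) gives (B.2).

Sum (B.2) over all $\pi$ and add (B.1). The total is at most

$$\frac1{8m}+2^B(sm)^{Cs}\kappa^{-(s-n)/4},$$

which is at most $1/(4m)$ under (4.2).

**The case $n=s$.** Here we average over the scale. Fix $\pi$. At the cost of a factor $s^{Cs}$, replace the law of $a$ by $N(0,I)$.

Each column of $V$ lies within distance $y$ of the span of the others with probability at most $Cy$. For the column $\mathbf 1$, this holds because the normal to that span is uniform on the sphere. Hence $\Gamma=VV^\top\succeq e^{-\ell}I$ outside probability $Cs^{3/2}e^{-\ell/2}$. Fix such a $W$.

Let $f(x)\in[0,1]$ be the conditional probability of $A_\pi$ given $W$ and given that the $s$-th data column equals $x$. Put $U(t,x)=\mathbb Ef(x+\sqrt t\,z)$ with $z\sim N(0,I_n)$, so that $\sqrt t\,|\nabla U|\le1$.

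For $t\le e^{-\ell}$, realize $Y_t\sim N(0,\Gamma-tI)$ as a Brownian motion in decreasing $t$. Then $U(t,Y_t)$ is a martingale with values in $[0,1]$, and Itô's isometry gives

$$\int_0^{e^{-\ell}}\mathbb E|\nabla U(t,Y_t)|^2dt\le1.$$

Since $\log(1/\varepsilon)$ is uniform on $[\ell,2\ell]$, it follows that

$$\mathbb E\big[\varepsilon^2|\nabla U(\varepsilon^2,Y_{\varepsilon^2})|^2\big]\le1/(2\ell).\tag{B.4}$$

Let $\mathbf y$ be the vector of labels and $v_x=\mathbf y/2+xW\theta$. Given $W$, the shift changes the probability of $A_\pi$ by at most

$$|W\theta|\int_0^1\varepsilon\,|\nabla U(\varepsilon^2,Va+\varepsilon v_x)|\,dx.$$

The law $N(\varepsilon v_x,\Gamma)$ of $Va+\varepsilon v_x$ is within $C(|v_x|+\sqrt s)e^{-\ell/2}$ of that of $Y_{\varepsilon^2}$ in total variation. Using (B.4) and averaging over $W$, the expected change is at most $s^C\ell^{-1/2}$.

Restoring the prior and summing over $\pi$ gives $2^Bs^{Cs}(\log\kappa)^{-1/2}$. This is at most $1/(4m)$ under (4.2). $\square$

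## C Auxiliary Results

**(F1)** (Hsu et al., 2012.) If $\mathbb Ee^{v^\top\xi}\le e^{v^\top Mv/2}$ for all $v$, and $A\succeq0$, then $\|\xi\|_A^2\le2\operatorname{tr}(AM)+3t\lambda_{\max}(AM)$ with probability at least $1-e^{-t}$.

**(F2)** (Gordon's inequalities with Gaussian concentration; see Vershynin, 2018.) Let $X$ have $\nu$ independent $N(0,M)$ rows. With probability at least $1-e^{-t}$,
$$\|X\|_{\rm op}\le\sqrt{\operatorname{tr}M}+\sqrt{\lambda_{\max}(M)}\,(\sqrt\nu+\sqrt{2t}).$$
If $M=I_k$, then $\sigma_{\min}(X)\ge\sqrt\nu-\sqrt k-\sqrt{2t}$ with the same probability.

**(F3)** (Bernstein's inequality.) Let $(\xi_i,\xi_i')$, $i\le k$, be independent copies of a centered Gaussian pair with unit variances. For $t\le k$, the average of the $\xi_i\xi_i'$ is within $C\sqrt{t/k}$ of its mean with probability at least $1-2e^{-t}$.

**(F4)** (Muirhead, 1982, Theorem 3.2.12.) If $X$ is a standard Gaussian $\nu\times k$ matrix with $\nu\ge k$, and $x$ is a fixed unit vector, then $1/(x^\top(X^\top X)^{-1}x)\sim\chi^2_{\nu-k+1}$.

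**(F5)** There is a set of at most $e^{Cs\log(ed/s)}$ vectors $v\in\mathcal V$ with $\|v\|_\Sigma=1$ such that $\|e\|_*\le2\max_ve^\top v$ for every $e$. It is obtained by taking a $1/2$-net on each support.
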